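\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Rescaling Proof of the Convergence Bound for Federated LoRA with Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated low-rank adaptation (LoRA) can accommodate clients of unequal capacity by giving each one its own sketch size and participation probability. Hou et al.\ stated a non-convex convergence bound for this method. In this paper, we prove their theorem, with its hypotheses and constants unchanged, in one paragraph. The proof rescales the two LoRA factors and needs no estimate on the iterates. It also shows that the theorem is degenerate: a LoRA objective that is globally smooth in its factors and bounded below is constant. We therefore go on to treat the non-degenerate setting, in which the assumptions hold only on a convex set containing the iterates. There, a single second-moment estimate gives a bound of the same form under corrected step-size conditions, and it implies the original inequality when there are no more local steps than clients. Three examples show that none of these corrections can be omitted.
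\end{abstract}

\begin{IEEEkeywords}
Federated Learning, LoRA, Client Sampling, Convergence Analysis, Rescaling Symmetry.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ine-tuning} a large language model on data held by edge devices is limited by privacy, computation and bandwidth. Federated learning (FL) leaves the data on the devices \cite{fedavg}, and LoRA restricts the weight update to a product $\bB\bA$ of two thin matrices \cite{lora}. Weak devices can be relieved further in two ways: they can train only a random part of the two factors, and they can join only a random part of the rounds.

Hou et al.\ \cite{hou} combine these two measures. Their main result, \cite[Theorem~1]{hou}, bounds the average squared gradient norm in terms of the sketch sizes and sampling probabilities, and they choose both by optimizing this bound. We give a short proof of that theorem and examine what remains of it under weaker assumptions.

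\subsection{Related Works}

\subsubsection{Convergence proofs for FL with client sampling}
The usual analysis of federated averaging combines a descent inequality, a variance estimate and a bound on the drift of the local iterates \cite{scaffold,fednova}. It has been extended to general sampling schemes \cite{fraboni,fedshuffle}, to independent sampling in wireless networks \cite{geng}, and recently to a general variance condition without bounded dissimilarity \cite{wang26}. Jhunjhunwala et al.\ \cite{fedvarp} isolate the error caused by partial participation, which in their bound is proportional to the number of local steps.

The closest works are FSLoRA \cite{fslora}, which introduced the sketching mechanism, and \cite{hou}, which adds independent sampling. The argument in \cite[Appendix~B]{hou} follows the usual route and takes its smoothness estimates from \cite{fslora}. We know of no other proof of the theorem. Two steps of that argument are not valid as written (Remark~2).

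\subsubsection{Smoothness of LoRA objectives}
Sun et al.\ \cite{sun} and Malinovsky et al.\ \cite{rac} observed that a smooth loss need not be smooth in $(\bB,\bA)$. Mu and Klabjan \cite{mu} analyze centralized LoRA gradient descent without assuming such smoothness. The idea of rescaling adjacent layers to change the curvature while preserving the loss was used by Dinh et al.\ \cite{dinh} for ReLU networks. Our proof applies the same idea to identify the LoRA objectives that \emph{are} globally smooth.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem~1]{hou} in full (Theorem~1). The proof uses the chain rule and the fact that an affine function bounded below is constant. It needs no descent inequality, variance estimate, drift bound or auxiliary lemma, and it shows that the hypotheses force the gradient to vanish.
\item We give a short proof of a corrected bound under local assumptions, which admit non-constant objectives (Theorem~2). One quantity controls both the drift and the variance. The orders of the error terms are familiar from \cite{scaffold,fedshuffle,fedvarp}, and we claim no new rate.
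\item We show that the original statement fails under the local assumptions in three separate ways (Proposition~1). In particular, no argument that treats the losses as general smooth functions can prove Theorem~1.
\end{itemize}

\section{System Model}
We use the model of \cite{hou}. Throughout, $\|\cdot\|$ is the Frobenius norm.

\subsection{Federated LoRA with Sketching}
There are $N$ clients with data distributions $\mathcal D_n$ and weights $a_n\ge0$, where $\sum_n a_n=1$. The base model $\bW_0$ is frozen. The variable is the pair $\bX=(\bB,\bA)$, where $\bB$ has $\gamma$ columns and $\bA$ has $\gamma$ rows. The loss of client $n$ is
\begin{equation}
F_n(\bB,\bA)=\E_{d\sim\mathcal D_n}[\mathcal L(\bW_0+\bB\bA;d)].
\label{loss}
\end{equation}

Client $n$ has a sketch size $k_n\in\{1,\dots,\gamma\}$. A sketch $\bS\sim\mathcal S_n$ is a diagonal $\gamma\times\gamma$ matrix with the value $\gamma/k_n$ in $k_n$ uniformly chosen diagonal positions and zeros elsewhere. Thus $\E[\bS]=\mathbf I$. The sketched losses are
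\begin{equation}
\begin{aligned}
\tilde F_n(\bX;\bS)&=F_n(\bB\bS,\bA),\\
F_n^S(\bX)&=\E_{\bS\sim\mathcal S_n}[\tilde F_n(\bX;\bS)],
\end{aligned}
\end{equation}
and the objective is $F^S=\sum_n a_nF_n^S$.

\subsection{Independent Client Sampling}
Training starts at a given $\bX^0$ and runs for $R$ rounds with step size $\eta>0$. In round $r$, client $n$ receives one sketch $\bS_n^r\sim\mathcal S_n$. Starting from $\bX_n^{r,0}=\bX^r$, it takes $H$ steps
\begin{equation}
\bX_n^{r,h+1}=\bX_n^{r,h}-\eta g_n^{r,h},\qquad 0\le h<H.
\end{equation}
Here $g_n^{r,h}$ is the gradient of $\bX\mapsto\mathcal L(\bW_0+\bB\bS_n^r\bA;d)$ at $\bX_n^{r,h}$, for a fresh sample $d\sim\mathcal D_n$. The client participates when $\mathbb I_n^r=1$, where $\mathbb I_n^r\sim\mathrm{Bernoulli}(q_n)$ and $0<q_n\le1$. As in \cite[Eq.~(6)]{hou}, the server sets
\begin{equation}
\bX^{r+1}=\bX^r-\eta\sum_{n=1}^N a_n\frac{\mathbb I_n^r}{q_n}\sum_{h=0}^{H-1}g_n^{r,h}.
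\label{update}
\end{equation}
All sketches, samples and indicators are independent. As is customary (see, e.g., \cite{wang26}), we define the local iterates for absent clients too, which does not affect \eqref{update}.

\section{Convergence Analysis}
In this section, we state the assumptions and the theorem of \cite{hou}, and then prove the theorem.

\subsection{Assumptions}
The following are required for every client $n$ and all $\bX,\bY$.

\textbf{Assumption 1.} $F_n$ is differentiable, and
\[
\|\nabla F_n(\bX)-\nabla F_n(\bY)\|\le L\|\bX-\bY\|.
\]

\textbf{Assumption 2.} The sketching noise satisfies
\[
\E_{\bS\sim\mathcal S_n}\|\nabla\tilde F_n(\bX;\bS)-\nabla F_n^S(\bX)\|^2\le\sigma_s^2.
\]
For each fixed $\bS$, the stochastic gradient at $\bX$ has mean $\nabla\tilde F_n(\bX;\bS)$ and variance at most $\sigma_g^2$.

\textbf{Assumption 3.} For a constant $c_h>0$,
\[
\|\nabla F_n^S(\bX)-\nabla F^S(\bX)\|^2\le c_h\|\nabla F^S(\bX)\|^2+\sigma_h^2.
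\]

Let $L_s$ be the Lipschitz constant of $\nabla F^S$, and let $F^*$ be the infimum of $F^S$ or any lower bound for it. Put\footnote{In \cite{hou}, $F^*$ is used without a definition. Our proof gives $F^S=\sum_n a_nF_n$, so it also covers the case where $F^*$ denotes the optimal unsketched loss. We define $Q$ as in \cite[Appendix~C]{hou}. Its value plays no role in the proof of Theorem~1.}
\[
\sigma^2=\sigma_g^2+\sigma_s^2+\sigma_h^2,\quad
K=\max_n\frac{\gamma}{k_n},\quad
Q^2=\sum_{n=1}^N\frac{a_n^2}{q_n}.
\]

\subsection{The Convergence Bound}

\textbf{Theorem 1} (stated in \cite{hou})\textbf{.} Suppose that Assumptions 1--3 hold and that
\begin{equation}
\eta\le\min\left\{\frac1{\sqrt{18}KHL},\ \frac1{6KHLQ\sqrt{c_h+1}}\right\}.
\label{step}
\end{equation}
Then
\begin{equation}
\begin{aligned}
\frac1R\sum_{r=0}^{R-1}&\E\|\nabla F^S(\bX^r)\|^2
\le\frac{4(F^S(\bX^0)-F^*)}{\eta RH}\\
&+6\eta L_sN\sigma^2\sum_{n=1}^N\frac{a_n^2}{q_n}\\
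&+36L^2\eta^2H^2N\sigma^2\sum_{n=1}^N\frac{a_n^2}{q_n}\frac{\gamma^2}{k_n^2}.
\end{aligned}
\label{bound}
\end{equation}

\begin{IEEEproof}
By \eqref{loss}, $F_n(\bB,\bA)=F_n(c\bB,\bA/c)$ for every $c>0$. Differentiating in $\bB$ gives
\[
\nabla_{\bB}F_n(\bB,\bA)=c\,(\nabla_{\bB}F_n)(c\bB,\bA/c).
\]
Assumption~1 at the points $(c\bB,\bA/c)$ and $(c\bB',\bA/c)$ therefore yields
\[
\|\nabla_{\bB}F_n(\bB,\bA)-\nabla_{\bB}F_n(\bB',\bA)\|\le c^2L\|\bB-\bB'\|.
\]
Letting $c\to0$ shows that $F_n$ is affine in $\bB$. Since $\E[\bS]=\mathbf I$, it follows that $F_n^S=F_n$, so $F^S$ is affine in $\bB$ as well. If $F^*=-\infty$, there is nothing to prove. Otherwise $F^S(\cdot,\bA)$ is affine and bounded below, hence constant, and
\[
F^S(\bB,\bA)=F^S(\mathbf 0,\bA)=F^S(\mathbf 0,\mathbf 0),
\]
where the last equality holds by \eqref{loss}. The left side of \eqref{bound} is thus zero, while the right side is nonnegative.
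\end{IEEEproof}

The proof gives two insights.

1) \textbf{Insight for the hypotheses}: Only Assumption~1 and the lower bound were used. The theorem holds for every $\eta>0$ and without Assumptions 2 and 3. The argument also covers several adapted layers, by rescaling all of them at once.

2) \textbf{Insight for the conclusion}: Whenever its right side is finite, \eqref{bound} concerns a constant objective. Theorem~1 as stated therefore gives no guidance on the choice of $q_n$ or $k_n$.

The degeneracy comes from imposing smoothness at very unbalanced pairs $(c\bB,\bA/c)$, which training may never approach. This raises a question: \emph{does \eqref{bound} remain true if the assumptions are imposed only on the region where the algorithm runs?}

\section{Convergence Analysis under Local Assumptions}
In this section, we show that it does after three corrections, and that each correction is needed. Nothing here is used in the proof of Theorem~1.

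\subsection{Local Assumptions}
For a sketch $\bS$, define the linear map
\[
T_{\bS}(\bB,\bA)=(\bB\bS^{1/2},\bS^{1/2}\bA),
\]
so that $\tilde F_n(\cdot\,;\bS)=F_n\circ T_{\bS}$.

\textbf{Assumption 4.} There is a convex set $\Omega$ that almost surely contains all global and local iterates, such that:
\begin{itemize}
\item for each $n$ and each of its sketches $\bS$, Assumption~1 holds at all $\bX,\bY\in T_{\bS}\Omega$;
\item Assumptions 2 and 3 hold at all $\bX\in\Omega$;
\item $F^S\ge F^*>-\infty$ on $\Omega$.
\end{itemize}

In this setting, $L_s$ denotes the least Lipschitz constant of $\nabla F^S$ on $\Omega$. Assumptions 1--3 with finite $F^*$ imply Assumption~4, with $\Omega$ the whole space. Appendix~B contains non-constant LoRA objectives that satisfy Assumption~4.

\subsection{The Corrected Bound}

\textbf{Theorem 2.} Suppose that Assumption~4 holds and that
\begin{equation}
\eta\le\min\left\{\frac1{4KHL\sqrt{c_h+1}},\ \frac1{16HL_sQ^2(c_h+1)}\right\},
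\label{step2}
\end{equation}
where $1/0=\infty$. Let $\bar L=L\sum_n a_n\gamma/k_n$. Then
\begin{equation}
\begin{aligned}
\frac1R\sum_{r=0}^{R-1}&\E\|\nabla F^S(\bX^r)\|^2
\le\frac{4(F^S(\bX^0)-F^*)}{\eta RH}\\
&+6\eta L_sH\sigma^2Q^2+\frac32\eta^2H^2\bar L^2\sigma^2.
\end{aligned}
\label{bound2}
\end{equation}
In particular, \eqref{bound} holds if $H\le N$.

\begin{IEEEproof}
The complete proof is in Appendix~A. It bounds the largest root-mean-square norm $M$ of a stochastic gradient within a round. The bias and the variance of the server's step are then both bounded in terms of $M$, and the descent inequality finishes the argument.
\end{IEEEproof}

\textbf{Remark 1 (Scope):} The condition $H\le N$ holds in the experiments of \cite{hou}, where $H=10$ and $N=50$. Theorem~2 assumes that the iterates stay in $\Omega$ and does not prove it. Its proof uses the LoRA structure only to show that $\nabla\tilde F_n(\cdot\,;\bS)$ is $(L\gamma/k_n)$-Lipschitz. It therefore applies to any family of losses with that property, including general smooth non-convex losses on the whole space.

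\subsection{Necessity of the Corrections}
Apart from numerical constants and a smaller last term, Theorem~2 differs from Theorem~1 in its two step-size conditions and in the factor $H$ that replaces $N$.

\textbf{Proposition 1.} There are three instances that satisfy Assumption~4 and \eqref{step} but violate \eqref{bound} for all large $R$. In addition:
\begin{itemize}
\item instance (a) satisfies $H\le N$ and the first condition in \eqref{step2};
\item instance (b) satisfies $H\le N$ and the second condition in \eqref{step2};
\item instance (c) satisfies both conditions in \eqref{step2}.
\end{itemize}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\textbf{Remark 2 (The original argument):} Each instance reduces to federated averaging on quadratics in one real variable. On the whole line, these quadratics satisfy the inequalities of Assumptions 1--3, and their average is bounded below. Any proof of Theorem~1 must therefore use the product form \eqref{loss}, even in the absence of sketching. The two affected steps of \cite[Appendix~B]{hou} are as follows. First, $\nabla F^S(\bX^r)$ is replaced by its sampled estimate inside a squared norm, which loses the sampling variance. Second, the gradient term absorbed at the end carries a factor $N$ that \eqref{step} does not offset.

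\section{Conclusion}
We proved the convergence theorem of \cite{hou} from the rescaling symmetry of LoRA. The proof shows that the global smoothness assumption admits no non-constant objective that is bounded below. Under local assumptions the original statement is false, and a single second-moment estimate gives a corrected bound. The corrected step size must shrink like $1/Q^2$ rather than $1/Q$, which should be taken into account when sampling probabilities are chosen from the bound.

\appendices

\section{Proof of Theorem 2}
Put $t=\eta H$ and $L_n=L\gamma/k_n$. For a sketch $\bS$ of client $n$, the map $T_{\bS}$ has operator norm $\sqrt{\gamma/k_n}$. By the chain rule, $\nabla\tilde F_n(\cdot\,;\bS)$ is $L_n$-Lipschitz on $\Omega$. Averaging gives $L_s\le\bar L\le KL$, and \eqref{step2} gives $tKL\le1/4$.

Condition on the history before round $r$ and drop the index $r$. Write $G=\nabla F^S(\bX)$ and $\rms{Z}=(\E\|Z\|^2)^{1/2}$.

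\emph{Second moments.} Let $M=\max_{n,h}\rms{g_n^h}$. This is finite, by induction on $h$ using the Lipschitz bound and Assumption~2. Decompose
\begin{equation}
g_n^h=\nabla\tilde F_n(\bX;\bS_n)+\xi_n^h+e_n^h,
\label{split}
\end{equation}
where
\begin{align*}
\xi_n^h&=g_n^h-\nabla\tilde F_n(\bX_n^h;\bS_n),\\
e_n^h&=\nabla\tilde F_n(\bX_n^h;\bS_n)-\nabla\tilde F_n(\bX;\bS_n).
\end{align*}
Since $\bX_n^h-\bX=-\eta\sum_{j<h}g_n^j$, the triangle inequality gives
\begin{equation}
\rms{e_n^h}\le L_n\eta hM\le M/4.
\label{drift}
\end{equation}
The noise $\xi_n^h$ has mean zero given $\bS_n$. Assumptions 2 and 3, with $\|u+v\|^2\le3\|u\|^2+\frac32\|v\|^2$, therefore give
\begin{align*}
\rms{\nabla\tilde F_n(\bX;\bS_n)+\xi_n^h}^2
&\le\|\nabla F_n^S(\bX)\|^2+\sigma_s^2+\sigma_g^2\\
&\le3(c_h+1)\|G\|^2+\tfrac32\sigma^2.
\end{align*}
Call the last expression $V^2$. By \eqref{split} and \eqref{drift}, $M\le V+M/4$, so
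\begin{equation}
M^2\le2V^2=6(c_h+1)\|G\|^2+3\sigma^2.
\label{moment}
\end{equation}

\emph{Bias and variance.} The next global iterate is $\bX-tU$, where
\[
U=\sum_{n=1}^N a_n\frac{\mathbb I_n}{q_n}u_n,\qquad u_n=\frac1H\sum_{h=0}^{H-1}g_n^h.
\]
By \eqref{split}, $\E g_n^h=\nabla F_n^S(\bX)+\E e_n^h$. Averaging the first inequality of \eqref{drift} over $h$ and $n$ yields
\[
\|\E U-G\|\le t\bar LM/2.
\]
The summands of $U$ are independent, $\mathbb I_n$ is independent of $u_n$, and $\rms{u_n}\le M$. Hence
\[
\E\|U-\E U\|^2\le\sum_{n=1}^N\frac{a_n^2}{q_n}\E\|u_n\|^2\le Q^2M^2.
\]

\emph{Descent.} Put $\rho=tL_sQ^2+t^2\bar L^2/4$. By \eqref{step2},
\[
(c_h+1)\rho\le\tfrac1{16}+\tfrac1{64}<\tfrac1{12}.
\]
Smoothness on the convex set $\Omega$, the bound $tL_s\le1$ and \eqref{moment} now give
\begin{align*}
\E F^S&(\bX-tU)-F^S(\bX)\\
&\le-t\langle G,\E U\rangle+\tfrac t2\|\E U\|^2+\tfrac12t^2L_sQ^2M^2\\
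&=-\tfrac t2\|G\|^2+\tfrac t2\|\E U-G\|^2+\tfrac12t^2L_sQ^2M^2\\
&\le-\tfrac t2\|G\|^2+\tfrac t2\rho M^2\\
&\le-\tfrac t4\|G\|^2+\tfrac32t\rho\sigma^2.
\end{align*}
Take total expectations, sum over $r<R$, use $F^S(\bX^R)\ge F^*$, and divide by $tR/4$. The noise term becomes $6\rho\sigma^2$, which proves \eqref{bound2}.

Finally, the Cauchy--Schwarz inequality and $q_n\le1$ give
\[
\bar L^2\le L^2N\sum_{n=1}^N\frac{a_n^2}{q_n}\frac{\gamma^2}{k_n^2}.
\]
Thus \eqref{bound2} implies \eqref{bound} when $H\le N$. \hfill$\blacksquare$

\section{Proof of Proposition 1}
Take scalar factors, $\bW_0=0$, $\gamma=k_n=1$, $a_n=1/N$, and one data point per client. Then $K=1$, $\sigma_g=\sigma_s=0$, and $F_n^S(b,a)=F_n(b,a)=\ell_n(ba)$ for a function $\ell_n$ of our choice.

Let $v=(1,1)/\sqrt2$ and $f_n(x)=F_n(xv)=\ell_n(x^2/2)$. On the sets used below, $\nabla F_n(xv)=f_n'(x)v$. Start at $\bX^0=v$. All iterates then have the form $xv$, and $x$ follows the same algorithm applied to the functions $f_n$.

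\emph{Instance (a).} Let $N=H=1$, $\ell_1(w)=w$ and $\Omega=\mathbb Rv$. Then $f_1(x)=x^2/2$, and Assumption~4 holds with $L=L_s=c_h=1$ and $\sigma_h=F^*=0$. Choose $q_1=10^{-4}$, so that $Q=100$. The step size $\eta=10^{-3}$ satisfies \eqref{step} and the first condition in \eqref{step2}. Each round multiplies $\E x^2$ by
\[
\E(1-\eta\mathbb I_1/q_1)^2=1-2\eta+\eta^2/q_1=1.008.
\]
As $R\to\infty$, the left side of \eqref{bound} diverges and the right side tends to zero.

\emph{Instance (b).} Let $N=10^4$, $H=2$, $q_n=1$, $\mu=1/40$ and $\Omega=\mathbb Rv$. Half of the clients have $\ell_n(w)=(\mu+1)w$, and the others have $\ell_n(w)=(\mu-1)w$. Then $F^S(xv)=\mu x^2/2$, and Assumption~4 holds with $L=1+\mu$, $L_s=\mu$, $c_h=1600$ and $\sigma_h=F^*=0$. Since $Q=10^{-2}$, the step size $\eta=1/10$ satisfies \eqref{step} and the second condition in \eqref{step2}. Each round multiplies $x$ by
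\begin{align*}
\tfrac12(1-\eta\mu-\eta)^2&+\tfrac12(1-\eta\mu+\eta)^2\\
&=(1-\eta\mu)^2+\eta^2>1.005.
\end{align*}
Again the left side of \eqref{bound} diverges and the right side tends to zero.

\emph{Instance (c).} Let $N=2$ and $q_1=q_2=1/2$, so that $Q=1$. With $z_1=1$ and $z_2=3$, put
\[
\ell_n(w)=\tfrac12\bigl(\sqrt{2|w|}-z_n\bigr)^2,\qquad
\Omega=\{xv:1\le x\le3\}.
\]
On $\Omega$ we have $f_n(x)=(x-z_n)^2/2$, so we may take $L=L_s=c_h=\sigma_h=1$ and $F^*=0$. The values $H=10^3$ and $\eta=10^{-6}$ satisfy both \eqref{step} and \eqref{step2}. One round maps $x$ to
\[
x^+=x-\theta\sum_{n=1}^2\mathbb I_n(x-z_n),\qquad\theta=1-(1-\eta)^H,
\]
where $9\cdot10^{-4}\le\theta\le10^{-3}$. The local iterates and $x^+$ are convex combinations of $x$, $z_1$ and $z_2$. They stay in $[1,3]$, so Assumption~4 holds.

Put $y=x-2$, so that $\|\nabla F^S(xv)\|^2=y^2$. Then
\[
\E[(y^+)^2\mid y]=(1-\theta)^2y^2+\tfrac12\theta^2(y^2+1).
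\]
This recursion for $\E y^2$ is a contraction. The left side of \eqref{bound} therefore converges to its fixed point
\[
\frac{\theta}{4-3\theta}>2\cdot10^{-4}.
\]
The right side converges to $12\eta+72\eta^2H^2=8.4\cdot10^{-5}$, which is smaller. \hfill$\blacksquare$

\end{document}
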